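\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\dv}{\operatorname{div}}

\begin{document}
\begin{center}
{\Large\bfseries Convergence Times for the Compact Genetic Algorithm\\[2pt] and Rank-Weighted Updates on Arbitrary Objectives\par}
\vspace{10pt}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent The compact genetic algorithm moves $n$ bit frequencies in steps of $1/K$ until each is zero or one. We prove that it stops after $O(K^2\log(2n)\log K)$ expected iterations on every objective function, although its mean flow can be periodic. The bound is optimal up to the factor $\log K$, and for fixed $n$ the worst case is $\Theta(K^2)$. We then classify all rules that rank a fixed number of samples and add them with nonincreasing integer weights of zero sum. If the Bernstein polynomial of the weights is concave, the convergence time is polynomial in $K$ on every objective. Otherwise a fixed injective objective requires $e^{\Omega(K)}$ iterations, and the mean flow can approximate any prescribed vector field. The exponential case contains the original tournament variant for every tournament size above two. The same construction gives cycling for population-based incremental learning whenever it discards at least two samples per iteration.
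\end{abstract}

\section{Introduction}
A search procedure with little memory can replace a population of bit strings by one frequency per bit. It samples a few strings, ranks them, and shifts the frequencies toward the better ones. The run ends when no randomness is left. Since the objective is a black box, one would like to know beforehand how long this can take.

The compact genetic algorithm (cGA) compares two samples and uses steps of size $1/K$. Its inventors also proposed a variant in which the best of several samples competes against all the others \cite{harik}. Population-based incremental learning (PBIL) moves toward the mean of the best samples \cite{baluja}. Runtime analyses of these methods treat particular classes of objectives, beginning with linear functions \cite{droste,kw}. A bit with no influence on the objective becomes fixed in the cGA after $\Theta(K^2)$ expected iterations \cite{fkk,dz}. That argument rests on a martingale property which fails under selection.

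We ask whether interactions between bits can postpone convergence. For the number $T$ of iterations of the cGA on $n$ bits, Section~\ref{sec:pair} proves
\begin{equation}\label{eq:main}
 \tfrac14K^2\log(n+1)\;\leq\;\sup_f\E T\;\leq\;
 CK^2\min\bigl\{n^2,\ \log n+\log K\,\log(2\min\{n,K\})\bigr\}.
\end{equation}
Here $C$ is absolute and the supremum is over all $f:\{0,1\}^n\to\R$. For general rank weights, Sections~\ref{sec:concave} and~\ref{sec:nonconcave} prove a dichotomy. Convergence is polynomial in $K$ on every objective exactly when a polynomial $\omega$ built from the weights is concave. In all other cases it can be exponential.

\paragraph{Contribution and relation to prior work.}
Rastegar and Hariri \cite{rh} ask whether the cGA can cycle, and list its convergence rate and its behavior on noninjective functions as open questions. Their argument against cycling infers the existence of a potential from continuity of the mean field. Proposition~\ref{prop:cycle} shows that a potential need not exist, and \eqref{eq:main} gives the worst-case rate without one. We know of no earlier polynomial bound valid for all objectives. Gonz\'alez et al.\ \cite{gll} analyze the fixed points of the mean iteration of PBIL with one selected sample. Their result has been read as convergence to local optima \cite[Section~4]{kw}. Proposition~\ref{prop:exp} shows that this convergence fails for every sample size above two.

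Our starting point is Schwab's analysis of length-normalized policy updates \cite{schwab}. It writes a score update with distribution-dependent weights as a one-form on the outcome simplex and shows that this form need not be closed. It also shows that natural-gradient ascent on the full simplex can fail in a restricted family. We apply this approach to rank weights and product distributions. The antisymmetric part of the derivative of the form supplies rotation, and its diagonal determines whether the rotation can be made attracting.

The interpretation of the cGA and PBIL as natural-gradient methods is due to Ollivier et al.\ \cite{igo}. The quantile improvement theorems of \cite{igo,ao} concern truncation selection with infinite or sufficiently large samples, whereas our sample size is fixed. General rank weights are studied in \cite{dd}. Volume preservation is classical for bimatrix replicator equations \cite{hs}. Estimates that are uniform over incompressible drifts are known for diffusions \cite{bhn,bknr}, and symmetrization of a nonreversible chain is standard \cite{fill}. Proposition~\ref{prop:reversal} makes these ideas applicable to the cGA at every step size.

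\section{Background and model}\label{sec:model}
\subsection{Frequencies and ranked samples}
Let $K\geq2$ be even. A \emph{state} is a vector $p\in\{0,1/K,\ldots,1\}^n$. It defines the distribution $\pi_p(x)=\prod_ip_i^{x_i}(1-p_i)^{1-x_i}$ on $\{0,1\}^n$. The run starts at the \emph{center} $(1/2,\ldots,1/2)$. All upper bounds below hold from every state.

An \emph{objective} assigns to each string $x$ a Lipschitz distribution function $F_x$ with $F_x(0)=0$ and $F_x(1)=1$. Each evaluation of $x$ returns an independent value $Y_x$ with this law, and smaller values are better. A deterministic function $f$ with uniform tie-breaking is a special case: assign ordered disjoint intervals to its values and let $Y_x$ be uniform on the interval of $f(x)$. Our upper bounds allow noise, while our lower bounds use deterministic functions.

Fix integers $w_1\geq\cdots\geq w_\lambda$, not all zero, with $\sum_jw_j=0$, and put $L=\sum_j|w_j|$. An iteration draws $\lambda$ independent strings from $\pi_p$, sorts them from best to worst as $X^{(1)},\ldots,X^{(\lambda)}$, and sets
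\begin{equation}\label{eq:update}
 p\leftarrow p+\frac1K\sum_{j=1}^\lambda w_jX^{(j)},
\end{equation}
clipping each coordinate to $[0,1]$. The cGA has $w=(1,-1)$. Its tournament variant has $w=(\lambda-1,-1,\ldots,-1)$. The \emph{selection polynomial} is
\begin{equation}\label{eq:omega}
 \omega(u)=\lambda\sum_{j=1}^\lambda w_j\binom{\lambda-1}{j-1}u^{j-1}(1-u)^{\lambda-j}.
\end{equation}
Its derivative has Bernstein coefficients $\lambda(\lambda-1)(w_{j+1}-w_j)$, so $\omega'<0$ on $(0,1)$.

\subsection{Faces and the reference measure}
A coordinate in $\{0,1\}$ never moves again, because the weights sum to zero. We call it \emph{fixed} and call the others \emph{free}. The \emph{convergence time} $T$ is the number of iterations until all coordinates are fixed. A \emph{face} consists of the states with given fixed coordinates and given values on them. Deleting these coordinates leaves an instance of \eqref{eq:update} in lower dimension. On a face with $m$ free coordinates, define
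\begin{equation}\label{eq:mu}
 h(t)=t(1-t),\qquad \mu(p)=\prod_{i=1}^m\frac1{h(p_i)},\qquad \mu_{-i}(p)=h(p_i)\mu(p).
\end{equation}
Then $\mu\geq1$ and $\mu_{-i}\geq1$. For $0<k<K$ we have $h(k/K)\geq(K-1)/K^2\geq1/(2K)$, so $\sum_{0<k<K}1/h(k/K)\leq K^2$. Inner products and operator norms refer to $L^2(\mu)$.

\section{The ranked population update}\label{sec:population}
\subsection{The mean field and its divergence}
Let $V(p)=\E\sum_jw_jX^{(j)}$ for $p\in(0,1)^n$. The \emph{mean flow} is $\dot p=V(p)$. Put $F_p=\sum_x\pi_p(x)F_x$. A prime denotes differentiation in the value variable $u$, while $\dd$ and $\partial_i$ act on $p$.

\begin{proposition}[Mean field]\label{prop:field}
Define the one-form
\begin{equation}\label{eq:alpha}
 \alpha=\int_0^1\omega(F_p(u))\,\dd F_p'(u)\;du.
\end{equation}
Then $V_i=h(p_i)\,\alpha(\partial_i)$, and
\begin{equation}\label{eq:div}
 \frac{\dv(\mu V)}{\mu}=-\frac12\sum_ih(p_i)\int_0^1\omega''(F_p)\,F_p'\,(\partial_iF_p)^2\,du.
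\end{equation}
\end{proposition}
\begin{proof}
A sample with value $u$ has rank $1+\operatorname{Bin}(\lambda-1,F_p(u))$, so its expected weight is $\omega(F_p(u))/\lambda$. Since the weights sum to zero, $V_i=\E[\omega(F_p(Y_X))(X_i-p_i)]$ for $X\sim\pi_p$. The identity $\pi_p(x)(x_i-p_i)=h(p_i)\partial_i\pi_p(x)$ gives the first claim.

The left side of \eqref{eq:div} equals $\sum_ih(p_i)\partial_i(V_i/h(p_i))$. The function $\phi=\partial_iF_p$ does not depend on $p_i$ and vanishes at $u=0,1$. Hence $\partial_i(V_i/h(p_i))=\int\omega'(F_p)\phi\phi'\,du$. Integration by parts finishes the proof.
\end{proof}

It is convenient to use $z=2p-1$ and to write $\alpha=\sum_iG_i\,\dd z_i$. The mean flow becomes
\begin{equation}\label{eq:zflow}
 \dot z_i=(1-z_i^2)G_i(z).
\end{equation}

\subsection{An exact four-level cycle}
\begin{proposition}[A periodic cGA flow]\label{prop:cycle}
There is a function $f:\{0,1\}^{14}\to\{1,2,3,4\}$ for which the mean flow of the cGA from the center is periodic and nonconstant.
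\end{proposition}
\begin{proof}
Here $\omega(u)=2(1-2u)$. If $A_l=\Pr(f(X)\leq l)$, then \eqref{eq:alpha} reads
\[
 \alpha=2\sum_{l=1}^4(1-A_{l-1}-A_l)\,\dd(A_l-A_{l-1})
 =2\bigl\{\dd A_3+(A_3-A_1)\,\dd A_2-A_2\,\dd(A_3-A_1)\bigr\}.
\]
Put $a=(2z_1-1)/32$ and $b=z_2/16$, and prescribe
\[
 A_1=\tfrac14-\tfrac12(a+b),\qquad A_2=\tfrac12+a,\qquad A_3=\tfrac34-\tfrac12(a-b),\qquad A_4=1.
\]
For $z_1,z_2\in\{-1,1\}$ these are increasing positive multiples of $1/64$. Divide the last twelve bits into six pairs, whose parities encode $j\in\{1,\ldots,64\}$. Let $f(x)$ be the least $l$ with $j/64\leq A_l(2x_1-1,2x_2-1)$.

When the last twelve frequencies equal $1/2$, the prescribed probabilities hold for all $z_1,z_2$. Changing just one of these twelve frequencies does not alter the law of $f(X)$, so they stay at $1/2$. Thus $\alpha=2(b\,\dd a-a\,\dd b)$ and
\[
 128\,\dot z_1=(1-z_1^2)z_2,\qquad 128\,\dot z_2=-(1-z_2^2)(z_1-\tfrac12).
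\]
The function $\frac32\log(1+z_1)+\frac12\log(1-z_1)+\log(1-z_2^2)$ is conserved. It is strictly concave, tends to $-\infty$ at the boundary, and is maximal at the only interior rest point $(1/2,0)$. Its level curve through the origin is therefore a periodic orbit.
\end{proof}

Consequently, no quantity increases strictly along all nonconstant trajectories of this flow. The upper bounds below use volume instead.

\section{Convergence under pairwise selection}\label{sec:pair}
Throughout this section $w=(1,-1)$ and all constants are absolute. Put $s(x,y)=2\Pr(Y_x<Y_y)-1$ for independent evaluations. The winner is $x$ and the loser is $y$ with probability
\begin{equation}\label{eq:pair}
 (1+s(x,y))\,\pi_p(x)\pi_p(y).
\end{equation}
We use only that $s$ is antisymmetric and $|s|\leq1$. The results therefore also cover intransitive comparisons and any fixed tie-breaking rule.

\subsection{Time reversal}
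Let $P$ be the transition matrix, and let $P^\circ$ retain the transitions that fix no new coordinate. The \emph{neutral chain} has $s=0$, as for a constant objective. Its coordinates move independently, up or down by $1/K$ with probability $h(p_i)$ each. Let $Q$ be the transition matrix of one neutral coordinate, restricted to free values, and put $\beta=1-2/K^2$.

The matrix $Q$ is self-adjoint. Indexing functions by $k=Kp$ and setting $g(0)=g(K)=0$, we have
\begin{equation}\label{eq:dirichlet}
 \langle g,(I-Q)g\rangle=\sum_{k=0}^{K-1}(g(k+1)-g(k))^2\leq4\sum_kg(k)^2\leq\|g\|^2.
\end{equation}
Thus $Q$ is positive semidefinite. Direct calculation gives $Qh=\beta h$. Since $h>0$, this is the Perron eigenvalue, and $\|Q\|=\beta$.

\begin{proposition}[Selection is antisymmetric]\label{prop:reversal}
On a face with $m$ free coordinates, for every objective,
\begin{equation}\label{eq:sym}
 \tfrac12\bigl(P^\circ+(P^\circ)^*\bigr)=Q^{\otimes m}.
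\end{equation}
In particular, $P^\circ$ has spectral radius at most $\beta^m$ on this face.
\end{proposition}
\begin{proof}
Suppose $p$ and $q=p+(x-y)/K$ belong to the face. A coordinate with $x_i\ne y_i$ contributes the factor one to $\mu(p)\pi_p(x)\pi_p(y)$. Every other coordinate has $p_i=q_i$. Therefore
\[
 \mu(p)\pi_p(x)\pi_p(y)=\mu(q)\pi_q(y)\pi_q(x).
\]
The pair $(y,x)$ moves $q$ back to $p$. By \eqref{eq:pair}, the adjoint of $P^\circ$ is the corresponding matrix for $-s$. Averaging removes $s$ and proves \eqref{eq:sym}. Evaluating the quadratic form at a nonnegative Perron eigenvector of $P^\circ$ gives the last claim.
\end{proof}

\subsection{A bound for every objective}
\begin{proposition}[Uniform convergence time]\label{prop:upper}
For every $n$, $K$, objective, and initial state,
\[
 \E T\leq CK^2\bigl\{\log n+\log K\,\log(2\min\{n,K\})\bigr\}.
\]
\end{proposition}
\begin{proof}
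\emph{Reduction to $K^2$ free coordinates.} Suppose $n>K^2$. A neutral coordinate has $\E h(p_t)\leq\beta^t/4$ after $t$ iterations, so it is still free with probability at most $K\beta^t$. By \eqref{eq:pair}, a path of length $t$ has at most $2^t$ times its neutral probability. A union bound over sets of $K^2$ coordinates shows that at least $K^2$ remain free with probability at most
\[
 2^t(nK\beta^t)^{K^2}\leq(nK)^{K^2}e^{-t}.
\]
This stage lasts at most $K^2\log(nK)+3=O(K^2\log n)$ iterations in expectation.

\emph{Halving the number of free coordinates.} Start at $p$ with $1\leq m\leq K^2$ free coordinates, and delete the others. Extend $\mu$ to a product measure on $\{0,1/K,\ldots,1\}^m$ by giving the values $0$ and $1$ weight $400K^4$ each. On every face this only multiplies \eqref{eq:mu} by a constant, so \eqref{eq:sym} remains valid. The total mass is at most $(30K^2)^{2m}$.

Write the full matrix of one neutral coordinate as $\bar Q+Z$. Here $\bar Q$ equals $Q$ on free values and the identity on $\{0,1\}$, and $Z$ contains the two fixing transitions. Then $\|\bar Q\|=1$. Also $\|Zg\|^2\leq2h(1/K)(g(0)^2+g(K)^2)$, so $\|Z\|\leq1/(20K^2)$. By \eqref{eq:pair}, entrywise,
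\[
 0\leq P-P^\circ\leq2\bigl((\bar Q+Z)^{\otimes m}-\bar Q^{\otimes m}\bigr).
\]
The norm is monotone on matrices with nonnegative entries. Since $m\leq K^2$,
\[
 \|P-P^\circ\|\leq2\Bigl\{\Bigl(1+\frac1{20K^2}\Bigr)^m-1\Bigr\}\leq\frac m{5K^2}.
\]

Let $\mathcal D$ be the set of states with more than $m/2$ free coordinates. The matrix $P^\circ$ is block diagonal over faces, and $\beta^{m/2}\leq e^{-m/K^2}\leq1-m/(2K^2)$. For $g$ supported in $\mathcal D$, Proposition~\ref{prop:reversal} now gives
\begin{equation}\label{eq:coercive}
 \langle g,(I-P)g\rangle\geq\frac m{4K^2}\|g\|^2.
\end{equation}
Perform the iterations at the times of a unit-rate Poisson process, which preserves expected hitting times. Let $\tau$ be the exit time from $\mathcal D$ and put $g_t(q)=\Pr_q(\tau>t)$. On $\mathcal D$ we have $\partial_tg_t=(P-I)g_t$, so \eqref{eq:coercive} yields $\|g_t\|\leq e^{-mt/(4K^2)}\|g_0\|$. As $\mu(p)\geq1$,
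\[
 \Pr_p(\tau>t)\leq(30K^2)^me^{-mt/(4K^2)},\qquad
 \E_p\tau\leq4K^2\bigl(1+\log(30K^2)\bigr).
\]
At most $1+\log_2\min\{n,K^2\}$ such stages are needed.
\end{proof}

\subsection{Fixed dimension and the lower bound}
The factor $\log K$ can be removed at a cost depending only on $n$. We use the Loomis--Whitney inequality \cite{lw} in its functional form. If $m\geq2$ and $M_i\geq0$ is a function of all coordinates except the $i$th, then
\[
 \sum\prod_{i=1}^mM_i^{1/(m-1)}\leq\prod_{i=1}^m\Bigl(\sum M_i\Bigr)^{1/(m-1)}.
\]
The left sum is over all $m$ coordinates and each right sum is over the relevant $m-1$.

\begin{proposition}[Fixed dimension]\label{prop:fixed}
The expected time to leave a face with $m\geq1$ free coordinates is at most $32mK^2$. Hence $\E T\leq32n^2K^2$.
\end{proposition}
\begin{proof}
Start at $p$, and write the expected number of visits to $q$ before leaving the face as $\mu(q)v(q)$. It is finite by Proposition~\ref{prop:reversal}, and $\langle v,(I-P^\circ)g\rangle=g(p)$ for every $g$.

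Take $g=\min\{v,a\}$ with $a>0$. Wherever $v>g$, we have $g=a\geq P^\circ g$. Therefore $\langle g,(I-P^\circ)g\rangle\leq g(p)\leq a$. Let $Q_i$ apply $Q$ in coordinate $i$ only. Since $0\preceq Q\preceq I$, equation~\eqref{eq:sym} gives $\langle g,(I-Q_i)g\rangle\leq a$ for every $i$.

On a line parallel to axis $i$, Cauchy--Schwarz on both sides of a point $k$ gives
\[
 \sum_l(g(l+1)-g(l))^2\geq g(k)^2\Bigl(\frac1k+\frac1{K-k}\Bigr)=\frac{g(k)^2}{Kh(k/K)}.
\]
Let $S=\{v\geq a\}$, and let $M_i$ be the maximum of $\mu\mathbf1_S$ along such a line. Multiplying by $\mu_{-i}$ and summing over lines, we obtain $\sum M_i\leq K/a$ from \eqref{eq:dirichlet}.

If $m=1$, the choice $a=v(q)$ gives $\mu(q)v(q)\leq K$, which suffices. If $m\geq2$, use $\mu\mathbf1_S\leq M_i$ and Loomis--Whitney:
\begin{equation}\label{eq:level1}
 \mu(S)\leq\sum_S\mu^{m/(m-1)}\leq(K/a)^{m/(m-1)}.
\end{equation}
Moreover, $\sum_{0<k<K}h(k/K)^{-1/2}\leq4K$. H\"older's inequality gives
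\begin{equation}\label{eq:level2}
 \mu(S)\leq\Bigl(\sum_S\mu^{m/(m-1)}\Bigr)^{\frac{m-1}{m+1}}
 \Bigl(\sum\mu^{1/2}\Bigr)^{\frac2{m+1}}\leq(16K^3/a)^{m/(m+1)}.
\end{equation}
The expected exit time is $\int_0^\infty\mu(v\geq a)\,da$. Use \eqref{eq:level2} for $a\leq K^{2-m}$ and \eqref{eq:level1} for larger $a$. The two contributions are at most $16(m+1)K^2$ and $(m-1)K^2$.
\end{proof}

\begin{proposition}[The constant objective]\label{prop:lower}
For constant $f$, the run from the center has $\E T\geq\frac14K^2\log(n+1)$. Every objective satisfies $\limsup_{t\to\infty}\Pr(T>t)^{1/t}\leq\beta$, with equality for this run.
\end{proposition}
\begin{proof}
Since $\E h(p_t)=\beta^t/4$ and $h\leq1/4$, each neutral coordinate is free at time $t$ with probability at least $\beta^t$. By independence,
\[
 \E T\geq\int_0^\infty\bigl(1-(1-\beta^t)^n\bigr)\,dt=\frac1{\log(1/\beta)}\sum_{j=1}^n\frac1j,
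\]
and $\log(1/\beta)\leq4/K^2$. For any objective, $P$ is block triangular over faces. Proposition~\ref{prop:reversal} bounds the spectral radius of each nonterminal block by $\beta$.
\end{proof}

Propositions~\ref{prop:upper}--\ref{prop:lower} prove \eqref{eq:main}.

\section{Concave selection}\label{sec:concave}
Now let $w$ be any weight vector with $\omega$ concave on $[0,1]$. Constants in this section depend only on $n$ and $w$, and $K$ is sufficiently large. Fix a face with $m\geq1$ free coordinates, and let $P$ be the transition matrix of \eqref{eq:update}. Call $\mu(p)P(p,q)$ the \emph{flux} from $p$ to $q$. The total flux out of $q$, including loops and exits from the face, is $\mu(q)$. Put $b(k)=K$ if $\min\{k,K-k\}\leq L$, and $b(k)=1$ otherwise.

\begin{proposition}[Excess inflow]\label{prop:inflow}
For every state $q=k/K$ of the face, the sum over $p$ in the face satisfies
\begin{equation}\label{eq:inflow}
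 \sum_p\mu(p)P(p,q)\leq\mu(q)+\frac{C_1}{K^2}\sum_i\mu_{-i}(q)\,b(k_i).
\end{equation}
\end{proposition}
\begin{proof}
The sorted sample equals $\mathbf x=(x^1,\ldots,x^\lambda)$ with probability $c(\mathbf x)\prod_j\pi_p(x^j)$, where $c(\mathbf x)\in[0,\lambda!]$ does not depend on $p$. Put $a_i=\sum_jx_i^j$, $d_i=\sum_jw_jx_i^j$, and $g_a(t)=t^{a-1}(1-t)^{\lambda-a-1}$. Define
\[
 \Theta(\varepsilon)=\sum_{\mathbf x}c(\mathbf x)\prod_ih(q_i)\,g_{a_i}(q_i-\varepsilon d_i).
\]
A transition within the face involves no clipping. Hence the left side of \eqref{eq:inflow}, divided by $\mu(q)$, equals $\Theta(1/K)$ with the terms omitted for which $q-d/K$ lies outside the face.

If $a_i\in\{0,\lambda\}$, then $d_i=0$ and the $i$th factor is at most one and independent of $\varepsilon$. Otherwise $g_{a_i}$ is a polynomial. It follows that $|\Theta''|\leq C\sum_ih(q_i)$ on $[0,1]$. Also $\Theta(0)=1$, and $\Theta'(0)=-\dv(\mu V)(q)/\mu(q)\leq0$ by \eqref{eq:div}. Thus $\Theta(1/K)\leq1+CK^{-2}\sum_ih(q_i)$.

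Omitting a nonnegative term preserves this bound. A negative term has $g_{a_i}(q_i-d_i/K)<0$ for some $i$, which forces $q_i-d_i/K\notin[0,1]$. Then $b(k_i)=K$ and $h(q_i)\leq L/K$. The polynomial $g_{a_i}$ is nonnegative on $[0,1]$, so its negative value has size $O(1/K)$. The term therefore has size $O(K^{-2})$. Since $h(q_i)b(k_i)\geq1/2$, it is covered by \eqref{eq:inflow}.
\end{proof}

\begin{proposition}[Polynomial convergence]\label{prop:poly}
If $\omega$ is concave, there is $C=C(n,w)$ such that $\E T\leq K^C$ for every objective, every initial state, and all sufficiently large $K$.
\end{proposition}
\begin{proof}
It suffices to bound the time to leave one face. We add a small flux that creates net outflow everywhere, and then compare path laws.

\emph{Available moves.} Fix a line parallel to axis $i$. Let $y$ be a most likely value of the other bits; its probability is at least $2^{-n}$. Reflect coordinate $i$ on this line, if necessary, so that $\Pr(Y_{(1,y)}<Y_{(0,y)})\geq1/2$.

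By Jensen's inequality, one copy of $(1,y)$ beats $\lambda-1$ copies of $(0,y)$ with probability at least $2^{1-\lambda}$. Such a sample increases $k_i$ by $e_1=w_1$ and changes no other coordinate. The flux of this move is at least $c\mu_{-i}$ where $p_i\leq2/3$. In the same way, $\lambda-1$ copies of $(1,y)$ beating one copy of $(0,y)$ give the step $e_2=-w_\lambda$, with flux at least $c\mu_{-i}$ where $p_i\geq1/3$. Both steps lie in $\{1,\ldots,L\}$.

\emph{Additional flux.} Choose smooth $\chi_1,\chi_2\geq0$ on $\R$ with sum one, such that $\chi_1=0$ above $2/3$ and $\chi_2=0$ below $1/3$. For $k<K$, put
\[
 \Psi(k)=\frac1K\sum_{1\leq l\leq k}b(l)\leq1+2L,\qquad J_j(k)=\frac{\chi_j(k/K)\Psi(k)}{e_j}.
\]
These vanish for $k\leq0$. For $0<k<K$, the quantity $\sum_j\{J_j(k)-J_j(k-e_j)\}$ equals
\[
 \sum_j\chi_j\Bigl(\frac{k-e_j}K\Bigr)\frac{\Psi(k)-\Psi(k-e_j)}{e_j}
 +\Psi(k)\sum_j\frac{\chi_j(k/K)-\chi_j((k-e_j)/K)}{e_j}.
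\]
The first sum is at least $(1-O(1/K))\,b(k)/(LK)$. The second is $O(K^{-2})$, because $\chi_1'+\chi_2'=0$. The total is thus at least $b(k)/(2LK)$.

On every line in every direction $i$, add the flux $2L(C_1+1)K^{-1}\mu_{-i}J_j(k_i)$ to the move of size $e_j$. Put $\nu=\sum_i\mu_{-i}$. By \eqref{eq:inflow}, outflow now exceeds inflow at each state by at least $K^{-2}\nu$.

\emph{Change of measure.} Divide the original and modified fluxes out of $p$ by $\nu(p)$. This gives jump rates $R$ and $\widetilde R$ of two continuous-time chains, stopped at the exit time $\tau$. The first performs iterations of \eqref{eq:update} at rate $1/\sum_ih(p_i)\leq2K$. For the second, the outflow bound says that the semigroup killed at $\tau$ maps the measure $\nu$ to at most $e^{-t/K^2}\nu$. Now $\nu\geq1$, and its total mass is at most $nK^{2n}$. Hence, for some $t_0=O(K^2\log K)$, the modified chain has $\tau\leq t_0$ with probability at least $1/2$ from every state.

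The relative entropy $\mathcal H$ of the modified path law with respect to the original one on $[0,t_0]$ satisfies
\[
 \mathcal H\leq t_0\max_p\sum_{q\ne p}\Bigl(\widetilde R\log\frac{\widetilde R}R-\widetilde R+R\Bigr)
 \leq t_0\max_p\sum_{q\ne p}\frac{(\widetilde R-R)^2}R.
\]
An altered move in direction $i$ has $R\geq c\mu_{-i}/\nu$ and $0\leq\widetilde R-R\leq C\mu_{-i}/(K\nu)$. There are at most two for each $i$. Thus $\mathcal H\leq Ct_0/K^2=O(\log K)$.

Apply the data-processing inequality to the event $\{\tau\leq t_0\}$. For the original chain it gives
\[
 \mathcal H\geq\tfrac12\log\frac1{\Pr(\tau\leq t_0)}-\log2.
\]
So $\Pr(\tau\leq t_0)\geq K^{-C}$ from every state, and $\E\tau\leq t_0K^C$. The expected number of iterations on the face is at most $2K\,\E\tau$.
\end{proof}

\section{Nonconcave selection}\label{sec:nonconcave}
Assume that $\omega$ is not concave. Fix a closed interval $I\subset(0,1)$ of positive length on which $\omega''>0$. We use the coordinates of \eqref{eq:zflow}. \emph{Multilinear} means affine in each variable separately.

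\subsection{Realizing a prescribed field}
\begin{proposition}[Realization]\label{prop:realize}
For $1\leq i\leq d$, let $\gamma_i\geq0$ and let $a_i(z_1,\ldots,z_d)$ be multilinear and independent of $z_i$. For every $\eta>0$ there are $\kappa>0$, $n>d$, and an injective $f:\{0,1\}^n\to\R$ whose field satisfies, on $[-3/4,3/4]^n$,
\begin{align}
 |G_i/\kappa-(a_i-\gamma_iz_i)|&\leq\eta &&\text{for }i\leq d,\label{eq:core}\\
 z_jG_j&<0 &&\text{for }j>d\text{ and }|z_j|=1/2.\label{eq:pad}
\end{align}
\end{proposition}
\begin{proof}
We first construct a noisy objective. Let $\Delta(z,u)$ be multilinear in $z$, smooth and compactly supported in $u\in(0,1)$, with $|\Delta'|\leq1/2$ for $z\in[-1,1]^n$. Then $F_x(u)=u+\Delta(2x-1,u)$ is an objective, and
\begin{equation}\label{eq:perturb}
 F_p=u+\Delta(z,u),\qquad \alpha=\int\omega(u+\Delta)\,\dd\Delta'\;du.
\end{equation}
Perturbations supported in disjoint $u$-intervals can be added, and their forms add.

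\emph{Damping.} Fix a nonzero smooth $\zeta$, compactly supported in $(0,1)$, with $\int\zeta=0$. For $[u_0,u_0+\ell]\subset I$, set
\[
 \phi(u)=c_0\,\ell\,\zeta((u-u_0)/\ell)/\omega'(u).
\]
A small $c_0>0$, independent of the interval, ensures $|\phi'|\leq1/2$. Take $\Delta=tz_i\phi$ with $0\leq t\leq1$. Only $G_i$ is nonzero, and it depends only on $z_i$. We have $G_i(0)=-t\int\omega'\phi=0$. Since $F_p$ maps the interval onto itself with slope at least $1/2$,
\begin{equation}\label{eq:damping}
 \frac{\partial G_i}{\partial z_i}=-\frac{t^2}2\int\omega''(F_p)F_p'\phi^2\,du\leq-ct^2\ell^3.
\end{equation}
For a fixed interval, $G_i=-c_\phi t^2z_i+O(t^3)$ with $c_\phi=\frac12\int\omega''\phi^2>0$. For small $\varepsilon$, the choice $t=\varepsilon\sqrt{\gamma_i/c_\phi}$ yields the form $\varepsilon^2(-\gamma_iz_i\,\dd z_i+O(\varepsilon))$.

\emph{Coupling.} Put $B(\phi,\psi)=\int\omega'\phi\psi'$. In any prescribed subinterval of $I$, choose smooth compactly supported $\xi,\chi$ with $\int\xi^2/|\omega'|=1$ and $\int\omega\chi'=1/2$. For large $N$, define
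\[
 \phi=\frac{(\xi\sin Nu)'}{N^{3/2}\omega'},\qquad
 \psi=\frac{(\xi\cos Nu)'}{N^{3/2}\omega'}.
\]
Then $\int\omega\phi'=\int\omega\psi'=0$, and
\[
 B(\phi,\psi)=\int\frac{\xi^2\cos^2Nu}{|\omega'|}\,du+O(1/N)=\tfrac12+O(1/N).
\]
Both functions are $O(N^{-1/2})$. Integration by parts gives $B(\phi,\psi)+B(\psi,\phi)=-\int\omega''\phi\psi=O(1/N)$. Likewise, $B(\phi,\phi)$ and $B(\psi,\psi)$ are $O(1/N)$.

Take $\Delta=\varepsilon(a_i\phi+z_i\psi)+\varepsilon^2a_iz_i\chi$. It is multilinear because $a_i$ does not involve $z_i$. Expanding \eqref{eq:perturb}, uniformly on the cube,
\begin{align*}
 \varepsilon^{-2}\alpha&=\tfrac12\dd(a_iz_i)+\tfrac12(a_i\,\dd z_i-z_i\,\dd a_i)+O(1/N)+O_N(\varepsilon)\\
 &=a_i\,\dd z_i+O(1/N)+O_N(\varepsilon).
\end{align*}

Place one damping and one coupling perturbation for each $i\leq d$ in disjoint intervals in the left half of $I$. Choose $N$ large and then $\varepsilon$ small. This gives \eqref{eq:core} with error $\eta/2$ and with $\kappa=\varepsilon^2$ independent of $n$. For each $j>d$, place a damping perturbation with $t=1$ and $\ell=|I|/(2n)$ in its own part of the right half. By \eqref{eq:damping}, $z_jG_j\leq-cn^{-3}$ when $|z_j|=1/2$.

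\emph{Removing the noise.} Draw $f(x)$ from $F_x$ once for each $x$, independently. Almost surely $f$ is injective. Let $V^f$ be its mean field and $V$ that of the noisy objective. On the box $p\in[1/8,7/8]^n$,
\[
 \sum_x\pi_p(x)^2\leq\sigma:=(25/32)^n.
\]
For a sample of distinct strings, the ranking has the same law under the random function $f$ as under the noisy objective. Hence $|\E V_i^f-V_i|\leq L\lambda^2\sigma$.

Changing one value $f(x)$ changes $V_i^f(p)$ by at most $2L\lambda\pi_p(x)$. McDiarmid's inequality \cite{mcd} bounds the probability of a deviation $t$ from the mean by $2\exp(-2t^2/\sum c_x^2)$, for a function of independent inputs with difference bounds $c_x$. Therefore
\[
 \Pr\bigl(|V_i^f(p)-\E V_i^f(p)|>n^{-4}\bigr)\leq2\exp\Bigl(-\frac1{2L^2\lambda^2n^8\sigma}\Bigr).
\]
This is doubly exponentially small in $n$. Take a union bound over $i$ and over a grid of mesh $n^{-5}$ in the box, which has $e^{O(n\log n)}$ points. By coupling the samples, both fields are $2L\lambda n$-Lipschitz in the maximum norm. So, for large $n$, some injective $f$ has $\|V^f-V\|_\infty=O(n^{-4})$ throughout the box. Since $G_i=V_i/(2h(p_i))$, both \eqref{eq:core} and \eqref{eq:pad} follow.
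\end{proof}

\begin{proposition}[Arbitrary mean dynamics]\label{prop:universal}
Let $U:[-1/2,1/2]^r\to\R^r$ be continuous and let $\eta>0$. There are an injective objective, constants $\kappa>0$ and $\delta\in(0,1/4]$, and a splitting $z=(v,y,\tilde z)$ with $v\in\R^r$, such that $\|\dot v/\kappa-U(v)\|_\infty\leq\eta$ on
\[
 \mathcal T=\bigl\{|v_i|\leq\tfrac12,\quad|y_{il}-v_i|\leq\delta,\quad|\tilde z_j|\leq\tfrac12\quad\text{for all }i,l,j\bigr\}.
\]
The mean flow points strictly inward across the facets $|y_{il}-v_i|=\delta$ and $|\tilde z_j|=1/2$.
\end{proposition}
\begin{proof}
Approximate $U_i(v)/(1-v_i^2)$ within $\eta/3$ by a polynomial. Introduce sufficiently many variables $y_{j1},y_{j2},\ldots$ for each $j$, and replace every power $v_j^l$ by $y_{j1}\cdots y_{jl}$. This produces a multilinear function $a_i(y)$. Choose $\delta$ so that the replacement changes its value by at most $\eta/3$ on $\mathcal T$.

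Apply Proposition~\ref{prop:realize} with accuracy $\eta/3$, target $a_i(y)$ for $v_i$, and target $\Gamma(v_i-y_{il})$ for $y_{il}$. Let $\tilde z$ be the additional coordinates. Equation~\eqref{eq:zflow} gives the estimate for $\dot v$, and \eqref{eq:pad} handles $\tilde z$. Where $|y_{il}-v_i|=\delta$, the coordinate $y_{il}$ moves toward $v_i$ at speed at least $\frac7{16}\kappa(\Gamma\delta-\eta/3)$. The speed of $v_i$ is at most $\kappa(\max\|U\|_\infty+\eta)$. A sufficiently large $\Gamma$ makes the first speed greater.
\end{proof}

\subsection{Cycling and exponential convergence time}
\begin{proposition}[Exponential trapping]\label{prop:exp}
If $\omega$ is not concave, there are $n_0$, $K_0$, and $c>0$, depending only on $w$, with the following property. For every $n\geq n_0$ there is an injective $f:\{0,1\}^n\to\R$ whose mean flow from the center does not converge, and
\[
 \Pr(T\leq e^{cK})\leq e^{-cK}\qquad\text{for all even }K\geq K_0.
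\]
\end{proposition}
\begin{proof}
Take $r=2$ and polar coordinates $(\varrho,\vartheta)$ for $v$ about $(-1/5,0)$. On the annulus $|\varrho-1/5|\leq1/20$, let $U$ be the field $\dot\varrho=1/5-\varrho$, $\dot\vartheta=1$. Extend it continuously to the square and apply Proposition~\ref{prop:universal} with small $\eta$. Let $n_0$ be the resulting dimension, and let $\mathcal R$ be the part of $\mathcal T$ over the annulus.

This compact subset of the open cube is defined by finitely many inequalities $\Phi_a\leq0$, smooth near $\mathcal R$. All are strict at the center. Moreover, $\nabla\Phi_a\cdot V<0$ on $\mathcal R\cap\{\Phi_a=0\}$, and $\dot\vartheta\geq\kappa/2$ on $\mathcal R$. The mean trajectory therefore stays in $\mathcal R$ and winds around the annulus forever.

By compactness, there are $\delta_0,c_1>0$ such that $\Phi_a<-2\delta_0$ at the center and $\nabla\Phi_a\cdot V\leq-2c_1$ on the layer $\mathcal R\cap\{\Phi_a\geq-2\delta_0\}$. We apply the usual exponential drift argument \cite{hajek}. For large $K$, no clipping occurs from $\mathcal R$. The increments of $K\Phi_a$ are bounded independently of $K$, and in the layer their conditional mean is at most $-c_1$. For a small constant $\theta>0$, the process $e^{\theta K\Phi_a}$ is thus a supermartingale while the state remains in the layer.

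To leave $\mathcal R$, some $\Phi_a$ must enter its layer at a value at most $-\delta_0$, and then become positive without first leaving the layer. For a given $a$ and entry time, this has probability at most $e^{-\theta\delta_0K}$. A union bound gives $\Pr(T\leq t)\leq Cte^{-\theta\delta_0K}$, which proves the claim for $n_0$.

For $n>n_0$, order strings by the value of their first $n_0$ bits and break ties lexicographically. The first $n_0$ frequencies then evolve exactly as before.
\end{proof}

PBIL with learning rate $\rho$ and $\lambda_0$ selected samples uses the update
\[
 p\leftarrow(1-\rho)p+\frac\rho{\lambda_0}\sum_{j\leq\lambda_0}X^{(j)}.
\]

\begin{proposition}[PBIL]\label{prop:pbil}
Let $1\leq\lambda_0\leq\lambda-2$. There are an injective objective and $c>0$ such that, for all sufficiently small $\rho$, the mean iteration of PBIL from the center does not converge. With probability at least $1-e^{-c/\rho}$, the sampled algorithm keeps all frequencies in $[1/8,7/8]$ for $e^{c/\rho}$ iterations.
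\end{proposition}
\begin{proof}
The mean increment is $V/K$ for $K=\lambda\lambda_0/\rho$ and $w_j=\lambda\mathbf1_{j\leq\lambda_0}-\lambda_0$. For these weights, $\omega'$ is a negative multiple of $u^{\lambda_0-1}(1-u)^{\lambda-\lambda_0-1}$. It vanishes at $u=1$, so $\omega$ is not concave. The bound on the exit time from $\mathcal R$ used only the mean increment and increments of size $O(1/K)$, so it applies here. Under the deterministic mean iteration, each $\Phi_a$ decreases in its layer and cannot jump across it. The iteration stays in $\mathcal R$, and $\vartheta$ increases by $\Theta(\rho)$ at every step.
\end{proof}

\section{Discussion}\label{sec:discussion}
Table~\ref{tab:rules} applies the classification to four rules. Enlarging the tournament from two samples to three changes the worst case from quadratic to exponential in $K$. Letting all pairs of the same three samples compete keeps it polynomial.

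\begin{table}[ht]
\centering\small
\caption{Worst-case expected convergence time as a function of $K$, for fixed $\lambda$ and fixed sufficiently large $n$.}
\label{tab:rules}
\begin{tabular}{llll}
\toprule
Rule & Weights & $\omega(u)$ & Time\\
\midrule
cGA & $(1,-1)$ & $2(1-2u)$ & $\Theta(K^2)$\\
All pairs compete & $w_j=\lambda+1-2j$ & $\lambda(\lambda-1)(1-2u)$ & $K^{O(1)}$\\
Rest against worst & $(1,\ldots,1,1-\lambda)$ & $\lambda-\lambda^2u^{\lambda-1}$ & $K^{O(1)}$\\
Best against rest, $\lambda\geq3$ & $(\lambda-1,-1,\ldots,-1)$ & $\lambda^2(1-u)^{\lambda-1}-\lambda$ & $e^{\Omega(K)}$\\
\bottomrule
\end{tabular}
\end{table}

Proposition~\ref{prop:upper} holds from every state, so Markov's inequality can be iterated. On any objective, the cGA has stopped after $O(jK^2\log(2n)\log K)$ iterations with probability at least $1-2^{-j}$. Restart budgets of order $K^2$ have been motivated by neutral bits \cite{restart}. For the cGA as defined here, no objective can use a budget that is larger by more than logarithmic factors.

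The results concern termination and do not assert that the final string is optimal. The upper bounds apply to the original algorithms, without margins that keep frequencies away from zero and one. The trapping results also hold with margins below $1/8$. The two sides of \eqref{eq:main} agree up to constants when $n$ is fixed and when $\log n\geq\log^2K$. Between these regimes, a gap of at most $O(\log K)$ remains. The exponent in Proposition~\ref{prop:poly} depends on $n$ and $w$, and the hard objectives of Section~\ref{sec:nonconcave} are obtained by a probabilistic argument.

\section{Conclusion}
Pairwise selection changes only the antisymmetric part of the transition matrix within each face. As a result, the cGA converges on every objective within a logarithmic factor of its time on a constant objective. With more samples, the curvature of the selection polynomial controls the divergence of the mean field. Concavity gives convergence in time polynomial in $K$. Every failure of concavity permits cycling and exponential convergence time on a fixed injective function.

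\end{document}
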